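\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\vo}{\boldsymbol{0}}
\newcommand{\Bl}{\mathcal{B}_\ell}
\newcommand{\Sl}{\mathcal{S}_\ell}
\newcommand{\K}{\mathcal{K}_\ell}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\rk}{\mathrm{rk}}
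\newcommand{\wt}{\mathrm{wt}}
\newcommand{\eps}{\varepsilon}

\title{Covering Sum-Rank Balls by Smaller Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum-rank metric on $\ell$ blocks of $m\times\eta$ matrices over $\Fq$ lies between the rank and the Hamming metric. We ask how many balls of radius $r$ are needed to cover one ball of radius $R$. In the two extreme metrics the answer is the ratio of the volumes, up to a factor polynomial in the bit length of a word. We show that this fails in between: if $\mu=\min\{m,\eta\}\ge2$, then over every finite field the worst-case excess is exponential in $\ell$. We determine the covering number up to a polynomial factor, by an explicit formula, in two ranges: for $q\ge\ell$ and $R\le(\mu-1)\ell$, and for every $q$ if both radii are at least $\ell(2\log_q\ell+1)$ away from $0$ and $\mu\ell$. In the second range and for fixed $q$, the volume ratio is correct up to a polynomial factor exactly when $R-r$ is within logarithmic distance of a multiple of $\ell$.
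\end{abstract}

\section{Introduction}
The sum-rank weight of a word is obtained by cutting it into $\ell$ blocks and adding their ranks. One block gives the rank metric, and blocks of length one give the Hamming metric. Basic bounds and ball volumes can be found in \cite{BGR,PRR}. The best known codes for this metric are the linearized Reed--Solomon codes \cite{MP}, which require $q>\ell$.

Ott, Liu and Wachter-Zeh \cite{OLW} began the study of covering codes in this metric. They showed that the minimum size of such a code lies between its values for the rank and the Hamming metric, and they adapted the rank metric bounds of \cite{GY}. Later work concerns the geometry of balls \cite{OLW2}, saturating systems \cite{BBB}, and constructions with applications to list decoding and Singleton-like bounds \cite{Chen,LCJ}. The covering codes in these works cover the whole space.

In this work the set to be covered is a ball. The volume ratio is again a lower bound. It is tight up to a polynomial factor in Euclidean space \cite{Rogers} and in the binary Hamming space \cite{DPP}, \cite[Appendix E]{VV}, and a property of this kind is one of the axioms of the rate-distortion theory in \cite{VV}. It is also tight in the rank metric. One might therefore expect the same for every $\ell$. We are not aware of earlier work on this question.

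The expectation is wrong. Let $\Theta_\ell(R,r)$ be the covering number divided by the volume ratio, let $\mu\ge2$ be the largest rank of a block, and call a factor \emph{polynomial} if it is polynomial in the bit length of a word. Up to polynomial factors, we prove the following.
\begin{itemize}
\item The maximum of $\Theta_\ell$ over all radii is at least $1.01^\ell$, and it equals $2^\ell e^{O(\ell/q)}$ (Theorem~\ref{thm:exp}, Corollary~\ref{cor:largeq}).
\item If $q\ge\ell$ and $R\le(\mu-1)\ell$, then $\Theta_\ell(R,r)$ equals $\binom{\ell}{j}/\binom{\ell-|i-j|}{\min\{i,j\}}$, where $i,j$ are the residues of $R,r$ modulo $\ell$ (Corollary~\ref{cor:largeq}).
\item If both radii are at least $\ell(2\log_q\ell+1)$ away from $0$ and $\mu\ell$, then the covering number is given by \eqref{eq:F} for every $q$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For fixed $q$, the quotient $\Theta_\ell(R,r)$ is then exponential in the distance from $R-r$ to $\ell\ZZ$ (Corollary~\ref{cor:fixedq}).
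\end{itemize}
The reason is that the ranks of two small-rank matrices nearly always add. A center of weight $R-r$ must distribute its weight unevenly over the blocks unless $\ell$ divides $R-r$, and it then covers too few of the words whose weight is distributed evenly. For fixed blocks, the type covering lemma \cite{CK} expresses the exponent of the covering number as an optimization problem, and the loss is related to the failure of successive refinement for some sources \cite{EC}. Our bounds are explicit and hold for finite parameters.

Section~\ref{sec:pre} collects notation and volume estimates. Section~\ref{sec:prop} states the problem and compares the three metrics. Section~\ref{sec:bounds} contains the matching lower and upper bounds and their consequences, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Throughout, $q$ is a prime power, $n=\ell\eta$, and a word in $\Fqm^n$ is viewed as a sequence of $\ell$ matrices in $\Fq^{m\times\eta}$. We put
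\[
\mu=\min\{m,\eta\},\qquad \sigma=m+\eta,\qquad \Lambda=1+mn\ln q .
\]
Thus a polynomial factor is a factor $\Lambda^{O(1)}$. Constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ depend only on $q$. The letter $g$ denotes a positive integer, and $\eps=q^{-g}$.

\subsection{Sum-Rank Metric}
\begin{definition}
The \emph{profile} of $\vx\in\Fqm^n$ is the vector of the ranks of its blocks, and the weight $\wt(\vx)$ is their sum. The ball $\Bl(\vy,\rho)$ and the sphere $\Sl(\vy,\rho)$ consist of the words $\vx$ with $\wt(\vx-\vy)\le\rho$ and $\wt(\vx-\vy)=\rho$, respectively. We write $V(\rho)=|\Bl(\vo,\rho)|$.
\end{definition}

Let $\phi(k)=\prod_{h=1}^k(1-q^{-h})$ and $\gamma_q=1/\phi(\infty)<3.5$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have
\begin{equation}\label{eq:phi}
e^{-4\eps}\le\phi(k')/\phi(k)\le1\qquad\text{for } g-1\le k\le k'\le\infty .
\end{equation}
The number of $m\times\eta$ matrices of rank $a$ is
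\begin{equation}\label{eq:N}
N_a=q^{a(\sigma-a)}\frac{\phi(m)\phi(\eta)}{\phi(a)\phi(m-a)\phi(\eta-a)} .
\end{equation}
Hence
\begin{equation}\label{eq:Nb}
e^{-12\eps}\gamma_q\,q^{a(\sigma-a)}\le N_a\le\gamma_q\,q^{a(\sigma-a)},
\end{equation}
where the upper bound always holds and the lower bound holds for $g-1\le a\le\mu-g+1$. The count in the next lemma is standard, see e.g.\ \cite{GY}.

\begin{lemma}\label{lem:geo}
Let $X$ have rank $b=a+u$ with $a,u\ge0$, and let $Y$ be uniform among the matrices of rank $u$. Then $\rk(X-Y)=a$ with probability at least $q^{b^2-a^2-\sigma u}\phi(b)/\phi(a)$.
\end{lemma}
\begin{proof}
The column space of $X$ has $q^{2au}\phi(b)/(\phi(a)\phi(u))$ projections $P$ of rank $u$. They give distinct matrices $Y=PX$ with the required property. Now divide by $N_u\le q^{u(\sigma-u)}/\phi(u)$.
\end{proof}

\begin{definition}
A vector in $\ZZ^\ell$ is \emph{balanced} if its entries differ by at most one. For $\rho\in\ZZ$, let $\PP_\rho$ be the set of balanced vectors with sum $\rho$, and let $s(\rho)$ be their common squared Euclidean norm. Put
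\[
U(\rho)=\gamma_q^\ell\,q^{\sigma\rho-s(\rho)},\qquad
Z_\rho=\sum_{\va\in\ZZ^\ell,\ \sum a_k=\rho}q^{-\|\va\|^2}.
\]
A radius $\rho$ has \emph{margin} $g$ if $(2g-2)\ell\le\rho\le(\mu-2g+1)\ell$.
\end{definition}
Margin $1$ just means $0\le\rho\le(\mu-1)\ell$. By \eqref{eq:Nb}, $U(\rho)$ approximates the number of words with a given profile in $\PP_\rho$. Averaging the shift $\va\mapsto\va+\vu$ over $\vu\in\PP_d$ and using Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Z_{\rho+d}\ge q^{-2\rho d/\ell-s(d)}Z_\rho .
\end{equation}
We will also use
\begin{equation}\label{eq:sum}
\sum_{\vD\in\ZZ^\ell}\eps^{\|\vD\|_1}=\Big(\frac{1+\eps}{1-\eps}\Big)^\ell\le e^{3\eps\ell}.
\end{equation}

\begin{lemma}\label{lem:vol}
For every $\rho$ we have $1\le q^{s(\rho)}Z_\rho/|\PP_\rho|\le e^{3\ell/q}$. If $\rho$ has margin $g$, then
\[
e^{-15\eps\ell}\le\frac{V(\rho)}{\gamma_q^\ell q^{\sigma\rho}Z_\rho}\le2 .
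\]
\end{lemma}
\begin{proof}
Let $Z'_\rho$ be the part of $Z_\rho$ in which all entries lie in $J=[\lfloor\rho/\ell\rfloor-g+1,\lceil\rho/\ell\rceil+g-1]$. If $\va$ has an entry outside $J$, then two of its entries differ by at least $g+1$. Moving one unit from the larger to the smaller lowers $\|\va\|^2$ by at least $2g$. By repeating this step we write $\va=\va'+\vD$ with $\va'\in J^\ell$ of sum $\rho$ and $q^{-\|\va\|^2}\le\eps^{\|\vD\|_1}q^{-\|\va'\|^2}$. So $Z_\rho\le e^{3\eps\ell}Z'_\rho$ by \eqref{eq:sum}. The case $g=1$ is the first claim.

If $\rho$ has margin $g$, then $J\subset[g-1,\mu-g]$, and \eqref{eq:Nb} gives the lower bound on $V(\rho)$. A sphere of radius $\rho'$ has at most $\gamma_q^\ell q^{\sigma\rho'}Z_{\rho'}$ elements. By \eqref{eq:jensen} with $d=1$, this expression grows by a factor of at least $q$ in each step as long as $\rho'\le(\mu-1)\ell$. Summing over $\rho'\le\rho$ gives the upper bound.
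\end{proof}

\subsection{Covering Property}
A \emph{fractional $r$-cover} of $\A\subset\Fqm^n$ assigns nonnegative masses to the words of $\Fqm^n$ so that $\Bl(\vx,r)$ has mass at least $1$ for all $\vx\in\A$. Lov\'asz's bound on the ratio of integral and fractional covers reads as follows in our setting.

\begin{lemma}[\cite{Lovasz}]\label{lem:lovasz}
If $\A$ has a fractional $r$-cover of total mass $W$, then $\A$ is covered by at most $(1+\ln V(r))W\le\Lambda W$ balls of radius $r$.
\end{lemma}

\section{Covering Properties of Sum-Rank Balls}\label{sec:prop}
\begin{problem}
For $0\le r\le R\le\mu\ell$, find the smallest number $\K(R,r)$ of balls of radius $r$, with centers anywhere in $\Fqm^n$, whose union contains $\Bl(\vo,R)$. Equivalently, find the \emph{density}
\[
\Theta_\ell(R,r)=\K(R,r)\,V(r)/V(R)\ \ge1 .
\]
\end{problem}
The density is $1$ for $r=0$ and for $r=R$. The case $R=\mu\ell$ is the sphere covering problem of \cite{OLW}. We first check that the density is polynomial in the two extreme metrics. For the binary Hamming metric this is known \cite{DPP,VV}, and we include a proof that is uniform in the alphabet.

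\begin{theorem}\label{thm:ends}
For all radii, $\Theta_1(R,r)\le4\gamma_q^3\Lambda$ and $\Theta_n(R,r)\le(n+1)^3\Lambda$.
\end{theorem}
\begin{proof}
Let $\ell=1$. By Lemma~\ref{lem:geo}, the sphere of radius $b\ge r$ has a fractional $r$-cover of mass $\gamma_qq^{b(\sigma-b)-r(\sigma-r)}$, spread over the matrices of rank $b-r$. For $b=r$ it covers the whole ball of radius $r$. The integer $b(\sigma-b)$ is strictly increasing for $b\le\mu$. Hence the total mass is at most twice its last term, and $V(r)\le2\gamma_qq^{r(\sigma-r)}$. Moreover $V(R)\ge\gamma_q^{-1}q^{R(\sigma-R)}$ by \eqref{eq:N}. Lemma~\ref{lem:lovasz} gives the first claim.

Let $\ell=n$ and $Q=q^m$. If $R\ge(1-1/Q)n$, then $V(R)\ge Q^n/(n+1)$ by Markov's inequality, and it suffices to give every word the mass $1/V(r)$. Otherwise fix $b$ with $r<b\le R$. Let $\vz$ be uniform of weight $r$, and let $\vy_k$ consist of $k$ ones followed by zeros. The sequence $\wt(\vy_k+\vz)$, $0\le k\le n$, starts at $r$ and moves in steps of at most one. It ends at $n-D$, where $D$ counts the entries $-1$ of $\vz$. Since $\EE D=r/(Q-1)\le n-b$, it takes the value $b$ with probability at least $1/(n+1)$. The sphere sizes increase up to radius $r$, so for some $k$ the ball of radius $r$ around $\vy_k$ contains at least $V(r)/(n+1)^3$ words of weight $b$.

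The isometries fixing $\vo$ are transitive on the words of weight $b$. Spreading the mass $(n+1)^3|\mathcal S_n(\vo,b)|/V(r)$ over the orbit of $\vy_k$ therefore covers these words fractionally. We sum over $b$, add mass $1$ at $\vo$, and apply Lemma~\ref{lem:lovasz}.
\end{proof}

For $\ell,\mu\ge2$ the spheres are in general not orbits, and the metric is not distance-regular \cite{AKR}. In particular, the intersection volume of two balls, which is treated in \cite{OLW} as a function of the distance of the centers, depends on the profile. Two unit balls share $q(q+1)$ words for the profile $(2,0)$, but only $2$ words for $(1,1)$. The next theorem shows that Theorem~\ref{thm:ends} does not survive this loss of symmetry.

\begin{theorem}\label{thm:exp}
Let $\mu\ge2$ and $\beta=(q^m-q)(q^\eta-q)/(q-1)$. Then $\K(\ell,r)\ge\beta^{\ell-r}$ for all $r\le\ell$, and for some $r\le\ell$ we have
\[
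\Theta_\ell(\ell,r)\ge1.01^\ell/(\ell+1)^2 .
\]
\end{theorem}
\begin{proof}
Every matrix $Y$ satisfies $\sum_{\rk X=1}\beta^{-\rk(X-Y)}\le N_1/\beta$. Indeed, if $\rk Y\ne1$, then each term is at most $1/\beta$. If $\rk Y=1$, then exactly $\beta$ of the matrices $X$ are at distance two from $Y$, and the sum is $1+(N_1-1-\beta)/\beta+1/\beta=N_1/\beta$. We multiply over the blocks. A ball of radius $r$ thus contains at most $\beta^r(N_1/\beta)^\ell$ of the $N_1^\ell$ words with profile $(1,\dots,1)$, which proves the first claim.

Put $p=\beta/N_1\in[4/9,1]$ and $c=q(q+1)\ge6$. By \eqref{eq:N}, $N_2/N_1=\beta/c$ and $N_a/N_{a-1}\le\beta/28$ for $a\ge3$. With $x=2/\beta\le1$ we get
\[
V(\ell)\le\Big(\sum_aN_ax^{a-1}\Big)^\ell\le N_1^\ell\Big(1+\frac p2+\frac{28}{13c}\Big)^\ell .
\]
Take $\ell$ independent variables on $\{0,1,2\}$ with probabilities proportional to $N_a\beta^{1-a}$, that is, to $p,1,1/c$. Their mean is at most $1$. By Markov's inequality, their sum takes some value $r\le\ell$ with probability at least $(\ell+1)^{-2}$. For this $r$,
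\[
\beta^{\ell-r}V(r)\ge N_1^\ell(1+p+1/c)^\ell/(\ell+1)^2 .
\]
The two brackets differ by $p/2-15/(13c)>0.029$, and the smaller one is less than $2$. So their ratio exceeds $1.01$.
\end{proof}

For example, in $\mathbb F_4^n$ with $q=2$ and $n$ even, the density is always polynomial in $n$ for block lengths $1$ and $n$, but it can be exponential in $n$ for block length $2$.

\section{Bounds for the Ball Covering Problem}\label{sec:bounds}
In this section $d=R-r$, $t=\lfloor R/\ell\rfloor$, and $i,j,w\in\{0,\dots,\ell-1\}$ are the residues of $R,r,d$ modulo $\ell$. We compare $\K(R,r)$ with
\begin{equation}\label{eq:F}
F(R,r)=\frac{\binom{\ell}{i}\,U(R)}{H(R,r)\,U(r)},\qquad
H(R,r)=\sum_{h}\binom{w}{h}\binom{\ell-w}{i-h}q^{-2(\min\{i,w\}-h)} .
\end{equation}
We need two other forms of these expressions. A vector $\vb\in\PP_R$ has $i$ entries above its minimum, and $\vu\in\PP_d$ has $w$ such entries. If the two sets of positions are nested, then $\vb-\vu$ is balanced. If they share $h$ positions, then $\|\vb-\vu\|^2=s(r)+2(\min\{i,w\}-h)$. Therefore
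\begin{equation}\label{eq:G}
\sum_{\vb\in\PP_R}q^{-\|\vb-\vu\|^2}=q^{-s(r)}H(R,r)\qquad(\vu\in\PP_d).
\end{equation}
Let $\Psi_d(\vb)=\EE\,q^{2\langle\vb,\vu\rangle}$, where $\vu$ is uniform in $\PP_d$, and fix $\vb^{(0)}\in\PP_R$. By symmetry, \eqref{eq:G} gives
\begin{equation}\label{eq:Psi}
F(R,r)=q^{\sigma d+s(d)}/\Psi_d(\vb^{(0)}).
\end{equation}
The function $\Psi_d$ is symmetric and convex, hence monotone under majorization \cite{MOA}. Every integer vector majorizes the balanced vectors with the same sum, so
\begin{equation}\label{eq:min}
\Psi_d(\vb)\ge\Psi_d(\vb^{(0)})\qquad\text{for all $\vb\in\ZZ^\ell$ with sum $R$.}
\end{equation}

\begin{lemma}\label{lem:mono}
If $r\le R\le(\mu-1)\ell$, then $F(R+1,r)\ge qF(R,r)$, and $F(R,r-1)\ge qF(R,r)$ for $r\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:Psi}, $1/F=q^{-\sigma d}\,\EE\,q^{2\langle\vb^{(0)},\vu\rangle-\|\vu\|^2}$. Let $v=\lfloor d/\ell\rfloor$. Raising a random minimal entry of $\vu$ by one gives a uniform element of $\PP_{d+1}$, and it increases the exponent by at most $2(\mu-1)-2v-1$. Raising a minimal entry of $\vb^{(0)}$ afterwards adds at most $2v+2$. After either step the total increase is at most $2\mu-1\le\sigma-1$, while $d$ has grown by one.
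\end{proof}

\subsection{Lower Bounds}
As in Theorem~\ref{thm:exp}, we only try to cover the words with balanced profile. We first show that a given rank well below $\mu$ is rarely reached by cancellation.

\begin{lemma}\label{lem:cancel}
Let $Y$ have rank $u$ and let $E$ be uniform among the matrices of rank $a$. If $b\le\mu-2g+1$ and $b\ne a+u$, then $\Pr[\rk(Y+E)=b]\le4\eps$.
\end{lemma}
\begin{proof}
Suppose that $a+u\le b+g-1$, so that $a+u\le\mu-g$. The ranks add unless the column spaces or the row spaces of $Y$ and $E$ meet nontrivially. By a union bound, this has probability at most $q^{a+u-m}+q^{a+u-\eta}\le2\eps$.

Suppose that $a+u\ge b+g$. A nonzero vector is mapped by $E$ to zero with probability at most $q^{-a}$, and to any given nonzero vector with probability at most $1/(q^m-1)$. Hence
\[
\EE|\ker(Y+E)|\le1+q^{\eta-u-a}+2q^{\eta-m}.
\]
By Markov's inequality, the kernel has size $q^{\eta-b}$ with probability at most $q^{b-\eta}+q^{b-u-a}+2q^{b-m}\le4\eps$.
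\end{proof}

\begin{theorem}\label{thm:lower}
If $r\le R$ and $R$ has margin $g$, then
\[
\K(R,r)\ge\frac{e^{-36\eps\ell}}{2(\ell+1)}\,F(R,r).
\]
\end{theorem}
\begin{proof}
Let $\A$ be the set of words with profile in $\PP_R$. By \eqref{eq:Nb},
\begin{equation}\label{eq:A}
|\A|\ge e^{-12\eps\ell}\tbinom{\ell}{i}U(R).
\end{equation}
Fix $\rho\le r$ and write $R-\rho=v\ell+w'$ with $0\le w'<\ell$. We bound $|\A\cap\Sl(\vy,\rho)|$ for an arbitrary center $\vy$. Let $T=\{\lfloor R/\ell\rfloor,\lceil R/\ell\rceil\}$, and for $z>0$ put
\[
f(u)=\sum_{b\in T}z^bq^{-(b-u)^2}\qquad(u\in\ZZ).
\]

\emph{Choice of parameters.} As a polynomial in $z$, the product $f(v)^{\ell-w'}f(v+1)^{w'}$ has at most $\ell+1$ terms, with positive and log-concave coefficients. By \eqref{eq:G}, the coefficient of $z^R$ is $q^{-s(\rho)}H(R,\rho)$. We choose $z$ so that this term is a largest one. The sequence $f$ is a convolution of two log-concave sequences and hence log-concave. With $\xi=f(v)/f(v+1)$, the sequence $\xi^uf(u)$ therefore attains its maximum $M$ at both $v$ and $v+1$. It follows that
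\begin{equation}\label{eq:M}
M^\ell=\xi^{R-\rho}f(v)^{\ell-w'}f(v+1)^{w'}\le(\ell+1)\,\xi^{R-\rho}z^Rq^{-s(\rho)}H(R,\rho).
\end{equation}
Moreover, $\xi^uf(u)$ is a sum of at most two sequences of the form $Cq^{-(u-\lambda)^2}$. The sum of such a sequence over $u\in\ZZ$ is at most $\sum_{k\in\ZZ}q^{-k^2+k}<3$ times its largest term. So $\sum_u\xi^uf(u)\le6M$.

\emph{One block.} Let $Y$ have rank $u$, and let $p_{ab}$ be the number of matrices of rank $b$ at distance $a$ from $Y$. For $b\in T$, Lemma~\ref{lem:cancel} and \eqref{eq:Nb} give $p_{ab}\le\gamma_qq^{a(\sigma-a)}(\mathbf 1_{b-a=u}+4\eps)$. Hence
\[
\sum_{b\in T}\sum_ap_{ab}\,q^{-\sigma a}z^b\xi^{b-a}
\le\gamma_q\Big(\xi^uf(u)+4\eps\sum_{u'\in\ZZ}\xi^{u'}f(u')\Big)\le\gamma_qMe^{24\eps}.
\]

\emph{All blocks.} We multiply this inequality over the blocks of $\vy$. Every word of $\A\cap\Sl(\vy,\rho)$ contributes $q^{-\sigma\rho}z^R\xi^{R-\rho}$ to the left-hand side. By \eqref{eq:M} and \eqref{eq:A},
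\[
|\A\cap\Sl(\vy,\rho)|\le(\ell+1)e^{24\eps\ell}U(\rho)H(R,\rho)\le(\ell+1)e^{36\eps\ell}\frac{|\A|}{F(R,\rho)} .
\]
Summing over $\rho\le r$ with Lemma~\ref{lem:mono}, we obtain
\begin{equation}\label{eq:cap}
|\A\cap\Bl(\vy,r)|\le2(\ell+1)e^{36\eps\ell}\,|\A|/F(R,r),
\end{equation}
and the claim follows.
\end{proof}

\subsection{Upper Bounds}
Inequality \eqref{eq:min} suggests that centers with balanced profile cover every word at least as well as they cover the balanced words. This is not literally true, because a block of the center may have larger rank than the block to be covered. We therefore add corrected profiles with geometrically decreasing masses.

\begin{theorem}\label{thm:upper}
If $(2g-2)\ell\le r\le R\le\mu\ell$, then
\begin{equation}\label{eq:up}
\K(R,r)\le\Lambda e^{7\eps\ell}\sum_{R'=r}^RF(R',r).
\end{equation}
If moreover $R\le(\mu-1)\ell$, then $\K(R,r)\le2\Lambda e^{7\eps\ell}F(R,r)$.
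\end{theorem}
\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:mono}. The mass $F(r,r)=1$ at the origin covers $\Bl(\vo,r)$. By Lemma~\ref{lem:lovasz}, it remains to find, for each $R>r$, a fractional $r$-cover of $\Sl(\vo,R)$ of mass at most $e^{7\eps\ell}F(R,r)$.

For each pair $(\vu,\vD)\in\PP_d\times\ZZ^\ell$ with $\vu+\vD\in\{0,\dots,\mu\}^\ell$, we spread the mass
\[
e^{4\eps\ell}F(R,r)\,\eps^{\|\vD\|_1}/|\PP_d|
\]
uniformly over the words with profile $\vu+\vD$. By \eqref{eq:sum}, the total mass is as required.

Let $\vx$ have weight $R$ and profile $\vb$, and fix $\vu\in\PP_d$. We start with $\vu'=\vu$ and write $\va=\vb-\vu'$. The entries of $\va$ have mean $r/\ell\ge2g-2$. Suppose that $u'_k>0$ and $a_k\le g-2$ for some $k$. Then $a_l\ge2g-1$ for some $l$, and we move one unit of $\vu'$ from position $k$ to position $l$. This lowers $\|\va\|^2$ by $2(a_l-a_k-1)\ge2g$, so the process stops. At the end, $\vD=\vu'-\vu$ satisfies
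\[
\eps^{\|\vD\|_1}q^{-\|\va\|^2}\ge q^{-\|\vb-\vu\|^2},
\]
and each position has $u'_k=0$ or $a_k\ge g-1$. In both cases $0\le u'_k\le b_k$, and $\phi(b_k)/\phi(a_k)\ge e^{-4\eps}$ by \eqref{eq:phi}.

By Lemma~\ref{lem:geo}, the ball $\Bl(\vx,r)$ contains a fraction of at least $e^{-4\eps\ell}q^{\|\vb\|^2-\|\va\|^2-\sigma d}$ of the words with profile $\vu'$. Different vectors $\vu$ give different pairs $(\vu,\vD)$, so we may add their contributions. The mass of $\Bl(\vx,r)$ is thus at least
\[
F(R,r)\,q^{-\sigma d}\,\EE_{\vu}\,q^{\|\vb\|^2-\|\vb-\vu\|^2}=\frac{\Psi_d(\vb)}{\Psi_d(\vb^{(0)})}\ge1
\]
by \eqref{eq:Psi} and \eqref{eq:min}.
\end{proof}

\subsection{Comparison of the Bounds}
If both radii have margin $g$, then Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:main}
\ln\K(R,r)=\ln F(R,r)+O(\ell q^{-g}+\ln\Lambda).
\end{equation}
This determines $\K(R,r)$ up to a polynomial factor whenever $q^g\ge\ell$. Such a $g$ exists if both radii are at least $\ell(2\log_q\ell+1)$ away from $0$ and $\mu\ell$. If $q\ge\ell$, as for linearized Reed--Solomon codes, we can take $g=1$, and the formula simplifies.

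\begin{corollary}\label{cor:largeq}
Let $\mu\ge2$. For $r\le R\le(\mu-1)\ell$ we have
\[
\ln\Theta_\ell(R,r)=\ln\frac{\binom{\ell}{j}}{\binom{\ell-|i-j|}{\min\{i,j\}}}+O(\ell/q+\ln\Lambda).
\]
For all $r\le R\le\mu\ell$ we have $\Theta_\ell(R,r)\le2\Lambda\,2^\ell e^{22\ell/q}$. Consequently, the maximum of $\ln\Theta_\ell$ over all radii is $\ell\ln2+O(\ell/q+\ln\Lambda)$.
\end{corollary}
\begin{proof}
We take $g=1$. By Lemma~\ref{lem:vol}, $V(\rho)=e^{O(1+\ell/q)}|\PP_\rho|U(\rho)$ for $\rho\in\{r,R\}$. So \eqref{eq:main} shows that $\Theta_\ell(R,r)$ equals $\binom{\ell}{j}/H(R,r)$ up to the stated error. We have $w=i-j$ if $i\ge j$, and $w=\ell+i-j$ otherwise. In both cases the term $h=\min\{i,w\}$ of $H$ is $H_0=\binom{\ell-|i-j|}{\min\{i,j\}}$. An $i$-set whose overlap with a fixed $w$-set is $k$ less than the maximum arises from one with maximal overlap by exchanging $k$ elements. Hence
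\[
H_0\le H(R,r)\le H_0\sum_k\tbinom{\ell}{k}^2q^{-2k}\le H_0e^{2\ell/q},
\]
which proves the first claim.

For the second claim, the lower bound in \eqref{eq:Nb} holds for all ranks when $g=1$. Since $H\ge1$, the sum in \eqref{eq:up} is at most $e^{12\ell/q}V(R)/U(r)$. By \eqref{eq:Nb} and the first part of Lemma~\ref{lem:vol}, a sphere of radius $\rho$ has at most $2^\ell e^{3\ell/q}U(\rho)$ elements. As $U(\rho+1)\ge qU(\rho)$ for $\rho<\mu\ell$, we get $V(r)\le2\cdot2^\ell e^{3\ell/q}U(r)$, and the second claim follows. For the last claim take $R=\ell$ and $r=\lfloor\ell/2\rfloor$.
\end{proof}

Over a fixed field, the order of $\ln\Theta_\ell$ is governed by $R-r$ alone. Put
\[
\delta=w(\ell-w)/\ell=s(d)-d^2/\ell .
\]
Up to a factor of two, this is the distance from $R-r$ to the nearest multiple of $\ell$.

\begin{corollary}\label{cor:fixedq}
If $r\le R$ both have margin $g$ and $q^g\ge\ell$, then
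\[
\frac{\delta}{6q^{12}}-O_q(\ln\Lambda)\le\ln\Theta_\ell(R,r)\le2\delta\ln q+O(\ln\Lambda).
\]
In particular, for fixed $q$, the density is polynomially bounded on a family of such parameters if and only if $\delta=O(\ln\Lambda)$ on this family.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, \eqref{eq:Psi} and Lemma~\ref{lem:vol}, we have $\ln\Theta_\ell=\ln\Theta^*+O(\ln\Lambda)$, where
\begin{equation}\label{eq:star}
\Theta^*=\frac{q^{s(d)}Z_r}{\Psi_d(\vb^{(0)})Z_R}=\frac{\EE\,\Psi_d(\vb)}{\Psi_d(\vb^{(0)})} .
\end{equation}
Here $\vb$ is a random integer vector with sum $R$ and probabilities $q^{-\|\vb\|^2}/Z_R$. The second equality follows by averaging $Z_r=\sum_{\vb}q^{-\|\vb-\vu\|^2}$ over $\vu\in\PP_d$. Jensen's inequality gives $\Psi_d(\vb^{(0)})\ge q^{2Rd/\ell}$, and \eqref{eq:jensen} gives $Z_r/Z_R\le q^{2rd/\ell+s(d)}$. Thus $\Theta^*\le q^{2\delta}$.

For the lower bound we may assume that $\ell$ is large in terms of $q$. The last expression in \eqref{eq:star} is defined for all integers $R,d$. Both it and $\delta$ are invariant under $(R,d)\mapsto(-R,-d)$, so we may also assume $i\le\ell/2$. For $k\le\ell/4$, let $\vb^{(k)}$ have $k$ entries $t-1$, $i+k$ entries $t+1$, and all other entries $t$.

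The vector $\vb^{(k+1)}$ arises from $\vb^{(k)}$ by changing two entries $(t,t)$, say the first two, into $(t+1,t-1)$. Give $\vu\in\PP_d$ a probability proportional to $q^{2\langle\vb^{(k)},\vu\rangle}$, and let $\pi=\Pr[u_1\ne u_2]$. By symmetry in the first two positions,
\[
\frac{\Psi_d(\vb^{(k+1)})}{\Psi_d(\vb^{(k)})}=1+\pi\Big(\frac{q^2+q^{-2}}2-1\Big)\ge1+\pi .
\]
Some pair of entries of $\vu$ differs with probability at least $w(\ell-w)/\binom{\ell}{2}\ge2\delta/\ell$. At most two transpositions move this pair to the first two positions, and each changes the probability of any $\vu$ by a factor of at most $q^4$. Hence $\pi\ge2q^{-8}\delta/\ell$, and
\begin{equation}\label{eq:gain}
\Psi_d(\vb^{(k)})\ge\exp(kq^{-8}\delta/\ell)\,\Psi_d(\vb^{(0)}).
\end{equation}

Now let $k=\lceil q^{-4}\ell/6\rceil$. If $\vb$ has at least $k$ entries below $t$, then $\sum_l(c-b_l)^+\ge\sum_l(c-b^{(k)}_l)^+$ for every integer $c$. Indeed, the right-hand side is $0$ for $c<t$, $k$ for $c=t$, and $c\ell-R$ for $c>t$. So $\vb$ majorizes $\vb^{(k)}$ \cite{MOA}. It remains to show that this event has probability at least $1/2$, since then \eqref{eq:star} and \eqref{eq:gain} give $\Theta^*\ge\frac12\exp(q^{-12}\delta/6)$.

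For any real $\lambda$, the law of $\vb$ is that of $\ell$ independent integers with probabilities proportional to $q^{-(b-\lambda)^2}$, conditioned on having sum $R$. The law of the unconditioned sum is log-concave, and it is symmetric about $\lambda\ell$ when $\lambda$ is an integer. Hence $R$ is a mode for some $\lambda\in[t,t+1]$. The variance of the sum is $O(\ell)$, so by Chebyshev's inequality the condition has probability $\Omega(\ell^{-1/2})$. Before conditioning, each entry equals $t-1$ with probability at least $q^{-4}/3$. By the Chernoff bound, fewer than $k$ entries do so with probability at most $\exp(-q^{-4}\ell/24)$. For large $\ell$ this is less than half the probability of the condition.
\end{proof}

Coverings give bounds on list sizes, cf.\ \cite{Chen}. Let $L_\Code(\rho)$ be the largest number of codewords of $\Code$ in a ball of radius $\rho$. Then $L_\Code(R)\le\K(R,r)L_\Code(r)$ for every code. This inequality is nearly attained, so the volume ratio cannot replace $\K(R,r)$ in it.

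\begin{corollary}
If $r\le R$ both have margin $g$, then the maximum of $\ln(L_\Code(R)/L_\Code(r))$ over all nonempty subsets $\Code\subset\Fqm^n$ is $\ln F(R,r)+O(\ell q^{-g}+\ln\Lambda)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $\A$ be as in the proof of Theorem~\ref{thm:lower} and let $D=\max_{\vy}|\A\cap\Bl(\vy,r)|$. Choose $\Code$ as a random subset of $\A$ of size $\lceil|\A|/D\rceil\le2|\A|/D$. A given ball of radius $r$ contains at least $k$ codewords with probability at most $2^k/k!$, which is less than $q^{-mn}$ for some $k=O(\Lambda)$. So some choice has $L_\Code(r)=O(\Lambda)$ and $L_\Code(R)\ge|\A|/D$. Now apply \eqref{eq:cap}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
The volume bound for covering a ball is tight up to a polynomial factor in the rank and the Hamming metric. For blocks of size at least $2\times2$ it can be too small by a factor exponential in the number of blocks. For radii of margin $g$ with $q^g\ge\ell$, the words with balanced profile account for the whole loss up to a polynomial factor, and \eqref{eq:F} gives the covering number to this precision.

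Two ranges remain open. For $R>(\mu-1)\ell$ we have only proved upper bounds. For small fields and radii of small margin, the error term in \eqref{eq:main} is linear in $\ell$, so we know the order of the worst-case exponent but not its value. Finally, our coverings come from the greedy algorithm, and explicit constructions of comparable size would be of interest.

\end{document}
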